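# A Sharp Lower Bound for Adjoint Inclusions of Semialgebraic Discrete Systems with State-Dependent Control Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which adjoint equations and inclusions can stand in the discrete maximum principle when the control region depends on the state. We consider those that have a closed conical graph and send the zero multiplier only to zero. For a semialgebraic stage, any such inclusion that works in all problems containing the stage must satisfy one inequality involving the maximized Hamiltonian. Here one additional state coordinate is allowed, and the reference control is a cheapest way to the next state. For convex-valued inclusions the same inequality is sufficient, provided the velocity sets are directionally convex and semicontinuous. No differentiable selection is needed. Every semialgebraic, Lipschitz, positively homogeneous map of $E^n$, $n\ge2$, turns out to be the unique adjoint equation of some control region. A further example shows that, in dimension three, general conical approximations of the state constraints cannot replace those of the first kind.

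## 1. INTRODUCTION

Our aim is to find how far the hypotheses of Doležal's maximum principle [1, Theorem 3] can be relaxed. That theorem combines the method of Canon, Cullum and Polak [2] with the local sections of Boltyanskii [3]. Besides smooth data, it requires directional convexity, conical approximations of the first kind to the state constraints, and a locally smooth selection through every point of the control region. The derivative of the selection supplies a linear adjoint equation.

Many substitutes for this equation have since been found, in discrete or continuous time. Blagodatskikh [4] differentiates the maximized Hamiltonian, and Clarke [5] takes its generalized gradient. Kaśkosz and Łojasiewicz [6] use generalized Jacobians of Lipschitz selections. Pshenichnyi [7] and Frankowska [8] use convex cones tangent to the graph of the dynamics. Mordukhovich [9] uses limiting normals to that graph. More recent work on the discrete principle treats, among other questions, infinite horizons [10] and duality [11].

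Each of the results in [4]–[9] starts from a particular generalized derivative and shows that it works. We instead regard the relation between consecutive multipliers, which we call an *adjoint law*, as the unknown. Section 3 introduces an inequality, (3.6), between a law and the lower derivative of the maximized Hamiltonian.

Section 4 shows that every convex-valued law satisfying this inequality yields a maximum principle, under directional convexity and semicontinuity. Several ideas in the proof are old. Brouwer's theorem was combined with approximations at a single point by Halkin [12] and Ioffe [13]. The inequality is a multiplier-dependent version of the upper convex approximations of [7]. The freedom to choose any subgradient parallels the upper subdifferential conditions for cost functions in [9].

Section 5 proves the matching lower bound for semialgebraic stages. It then shows that the only single-valued law of a stage may be nonlinear, even on the cone of multipliers satisfying the maximum condition. I know of no earlier result of either kind.

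Section 6 gives two explicit examples. In the first, a nonlinear adjoint equation rejects a process that passes both the limiting Euler–Lagrange condition and the test of every Lipschitz selection. In the second, the maximum principle fails for the general conical approximations of [1, 2]. Its closest precedent is the incompatibility of Clarke and Boltyanskii cones in dimension four, found by Bressan [14] and applied by Sussmann [15]. Our example uses one notion of cone, in dimension three.

## 2. PRELIMINARY RESULTS

Multipliers are row vectors. Cones contain the origin, and $DC[C]=\{\beta\mid \beta\xi\le0\text{ for all }\xi\in C\}$. We first recall the notion used in [1, 2].

**Definition 1.** A convex cone $C$ is a *conical approximation* to $A$ at $\hat x$ if, for all linearly independent $\xi^1,\dots,\xi^N\in C$, there are $\varepsilon>0$ and a continuous map
$$\zeta:\operatorname{co}\{0,\varepsilon\xi^1,\dots,\varepsilon\xi^N\}\to A,\qquad \zeta(\xi)=\hat x+\xi+o(\|\xi\|).$$
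It is *of the first kind* if the remainder can always be taken to be zero.

We need three known results.

**Proposition 1** (Michael [16, Theorem 3.1‴]). A lower semicontinuous mapping from a metric space to the nonempty convex subsets of $E^d$ has a continuous selection. The values need not be closed.

**Proposition 2** (a form of the Gale–Nikaido–Debreu lemma [17]). Let $S$ be the closed hemisphere of unit vectors in $E^d$ with nonpositive first coordinate. Let $Z$ be upper semicontinuous on $S$, with nonempty compact convex values in $E^d$. If $\max_{z\in Z(\chi)}\chi z\ge0$ for all $\chi\in S$, then some $Z(\chi)$ contains a point $(s,0,\dots,0)$ with $s\le0$.

*Proof.* Otherwise separation gives, for each $\chi$, a vector of $S$ that is negative on $Z(\chi)$. The same vector serves for all nearby $\chi$. A partition of unity and normalization give a continuous $\kappa:S\to S$ with $\kappa(\chi)$ negative on $Z(\chi)$. Since $S$ is homeomorphic to a closed ball, $\kappa$ has a fixed point. This contradicts the hypothesis. □

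**Proposition 3** (curve selection, see [18, Chapter 2]). Let $Y\subset(0,\infty)\times E^d$ be semialgebraic, with $(0,y)$ in its closure. Then there is a continuous semialgebraic curve $y(t)$, $0\le t\le t_1$, such that $y(0)=y$ and $(t,y(t))\in Y$ for $t>0$.

For small $t_1$ the function $ty(t)$ is continuously differentiable on $[0,t_1]$. Indeed, each component of its derivative is semialgebraic and so has a finite or infinite limit at $0$. By l'Hôpital's rule these limits are the components of $y$.

## 3. CONTROL PROBLEM AND ADJOINT LAWS

We minimize $J=\sum_{k=0}^{K-1}h_k(x_k,u_k)$ subject to
$$x_{k+1}=f_k(x_k,u_k),\qquad u_k\in U_k(x_k),\qquad x_k\in A_k\subset E^n. \tag{3.1}$$
The state constraints are imposed for $k=0,\dots,K$, and the regions $U_k(x)$ are nonempty. Put
$$F_k=(h_k,f_k),\qquad V_k(x)=F_k(x,U_k(x)).$$
Points of $E^{1+n}$ are written $v=(a,w)$. We fix an admissible process $(\hat x,\hat u)$ and set $\hat v_k=(\hat a_k,\hat w_k)=F_k(\hat x_k,\hat u_k)$.

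**Assumption 1.** For $x$ near $\hat x_k$ and every $(a,w)\in\operatorname{co}V_k(x)$, some $u\in U_k(x)$ satisfies $f_k(x,u)=w$ and $h_k(x,u)\le a$.

This is directional convexity. It says that $G_k(x)=V_k(x)+\{(s,0)\mid s\ge0\}$ is convex.

**Assumption 2.** On a neighbourhood of $\hat x_k$, the mapping $V_k$ is either lower semicontinuous, or upper semicontinuous with compact values. The alternative may depend on $k$.

The hypotheses of [1] imply the first alternative. The second holds when $F_k$ is continuous and $U_k$ is locally bounded and given by continuous equalities and nonstrict inequalities. It requires no constraint qualification.

**Assumption 3.** Convex cones $C_0,\dots,C_K$ are given with the following property. For each polytope $P\subset C_k$ and all small $t>0$, there is a continuous $\zeta_{k,t}:P\to A_k$ such that $\zeta_{k,t}(\xi)=\hat x_k+t\xi+o(t)$ uniformly on $P$.

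Approximations of the first kind have this property with zero remainder. This is because the cone generated by $P$ is a finite union of cones generated by independent vectors.

Let $\Pi$ be the half-space of multipliers $\pi=(\mu,\lambda)\in E^{1+n}$ with $\mu\le0$.

**Definition 2.** An *adjoint law* assigns to each $\pi\in\Pi$ a possibly empty set $R(\pi)\subset E^n$, so that the graph of $R$ is a closed cone and $R(0)=\{0\}$. The law is *convex* if all its values are convex. We put
$$r(\pi,\xi)=\min\{p\xi\mid p\in R(\pi)\},\qquad \min\emptyset=+\infty. \tag{3.2}$$

By compactness of the unit sphere, $\|p\|\le c_R\|\pi\|$ on the graph for some constant $c_R$. Consequently $r$ is lower semicontinuous. When $R(\pi)\neq\emptyset$, it is concave and positively homogeneous in $\xi$.

**Definition 3.** The process *satisfies the maximum principle with laws* $R_0,\dots,R_{K-1}$ if there are a nonzero vector $(\mu,\lambda_1,\dots,\lambda_K)$ with $\mu\le0$, and vectors $\beta_k\in DC[C_k]$, such that, with $\lambda_0=0$,
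$$\lambda_k+\beta_k\in R_k(\mu,\lambda_{k+1})\quad(k<K),\qquad \lambda_K+\beta_K=0. \tag{3.3}$$

When discussing one stage we drop the index $k$. Define
$$\mathcal H(x,\pi)=\sup_{v\in V(x)}\pi(v-\hat v), \tag{3.4}$$
$$\sigma(\pi,\xi)=\liminf_{t\downarrow0,\ \xi'\to\xi,\ \Pi\ni\pi'\to\pi}\frac{\mathcal H(\hat x+t\xi',\pi')}{t}. \tag{3.5}$$
In (3.5) the values $\xi'=\xi$ and $\pi'=\pi$ are allowed.

The usual maximum condition says that $\pi$ lies in the closed cone $N=\{\pi\in\Pi\mid\mathcal H(\hat x,\pi)=0\}$. It is therefore part of (3.3) whenever $R$ is empty outside $N$.

The inequality studied in this paper is
$$r(\pi,\xi)\le\sigma(\pi,\xi)\qquad\text{for all }\pi\in\Pi,\ \xi\in E^n. \tag{3.6}$$
It bounds the sets $R(\pi)$ from below: each must meet every half-space $\{p\mid p\xi\le\sigma(\pi,\xi)\}$ with finite right-hand side.

**Proposition 4.**

(a) If (3.6) holds for all $\pi\ne0$, it holds for $\pi=0$.

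(b) If $V$ is lower semicontinuous at $\hat x$, then (3.6) is preserved when the values of $R$ outside $N$ are replaced by the empty set.

(c) Under Assumption 1, the linear law $R(\pi)=\{\pi W\}$ satisfies (3.6) if and only if
$$\operatorname{dist}\big(\hat v+W\xi,\ G(\hat x+\xi)\big)=o(\|\xi\|). \tag{3.7}$$

*Proof.* (a) For unit $\pi$ we have $\sigma(\pi,\xi)\ge-c_R\|\xi\|$. By compactness and homogeneity, the quotient in (3.5) is at least $-(c_R\|\xi\|+1)\|\pi'\|$ for all $\pi'\in\Pi$, all small $t$ and all $\xi'$ near $\xi$. Hence $\sigma(0,\xi)\ge0$.

(b) If $\pi\notin N$, some $v\in V(\hat x)$ has $\pi(v-\hat v)>0$. By lower semicontinuity, $\mathcal H$ exceeds a positive constant near $(\hat x,\pi)$. Thus $\sigma(\pi,\xi)=+\infty$.

(c) On $\Pi$, the function $\mathcal H(x,\cdot)$ is the support function of $G(x)-\hat v$. So (3.7) implies (3.6).

If (3.7) fails, there are $\varepsilon>0$, numbers $t_j\downarrow0$ and unit vectors $\xi_j$ such that the distance at $t_j\xi_j$ is at least $\varepsilon t_j$. Separation gives unit vectors $\pi_j\in\Pi$ with
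$$\mathcal H(\hat x+t_j\xi_j,\pi_j)\le t_j(\pi_jW\xi_j-\varepsilon).$$
At a cluster point, $\sigma(\pi,\xi)\le\pi W\xi-\varepsilon$. □

Part (c) says that linear laws correspond exactly to selections of $G$ through $\hat v$ that are differentiable at $\hat x$. To go beyond such selections one must give up linearity.

## 4. MAXIMUM PRINCIPLE WITHOUT DIFFERENTIABLE SELECTIONS

Suppose that Assumptions 1–3 hold, that the $R_k$ are convex laws satisfying (3.6), and that the process does *not* satisfy (3.3). We prepare the construction of a cheaper process.

Let $S$ be the hemisphere of unit vectors $\chi=(\mu,\lambda_1,\dots,\lambda_K)$ with $\mu\le0$, and write $\pi_k=(\mu,\lambda_{k+1})$.

**Variation of the states.** For $\xi\in C=C_0\times\dots\times C_K$ put
$$g(\chi,\xi)=\sum_{k=0}^{K-1}r_k(\pi_k,\xi_k)-\sum_{k=1}^{K}\lambda_k\xi_k .$$
For each $\chi\in S$ there is $\xi\in C$ with $g(\chi,\xi)>2$. This is immediate if some $R_k(\pi_k)$ is empty. Otherwise the compact convex set
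$$\{(p_0,\ p_1-\lambda_1,\ \dots,\ p_{K-1}-\lambda_{K-1},\ -\lambda_K)\mid p_k\in R_k(\pi_k)\}$$
misses $DC[C]$, because (3.3) fails. Strict separation gives $\xi\in\overline C$ with $g(\chi,\xi)>0$. We approximate it by a point of $C$ and rescale.

By lower semicontinuity, the same $\xi$ works near $\chi$. Take a finite covering of $S$ by such neighbourhoods and a subordinate partition of unity. By concavity of $g$ in $\xi$, we obtain a continuous map $\xi(\chi)$ from $S$ into a polytope in $C$ such that $g(\chi,\xi(\chi))>2$.

Each function $\chi\mapsto r_k(\pi_k,\xi_k(\chi))$ is lower semicontinuous and bounded below. It is therefore the pointwise limit of a strictly increasing sequence of continuous functions. By compactness of $S$, there are continuous functions $\eta_k$ with
$$\eta_k(\chi)<r_k(\pi_k,\xi_k(\chi)),\qquad \sum_{k=0}^{K-1}\eta_k(\chi)-\sum_{k=1}^K\lambda_k\xi_k(\chi)>2. \tag{4.1}$$
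For small $t>0$, Assumption 3 gives continuous maps $x_k:S\to A_k$ such that
$$x_k(\chi)=\hat x_k+t\xi_k(\chi)+o(t)\quad\text{uniformly on }S. \tag{4.2}$$

**Variation of the velocities.** For all sufficiently small $t$,
$$\mathcal H_k(x_k(\chi),\pi_k)>t\,\eta_k(\chi)\qquad\text{for every }\chi\in S. \tag{4.3}$$
Indeed, failure along $t_j\downarrow0$ and $\chi_j\to\chi$ would give $\sigma_k(\pi_k,\xi_k(\chi))\le\eta_k(\chi)$. This contradicts (3.6) and (4.1).

If $V_k$ is upper semicontinuous with compact values, put $\Phi_k(\chi)=\operatorname{co}V_k(x_k(\chi))$. If instead it is lower semicontinuous, consider
$$\chi\mapsto\{v\in\operatorname{co}V_k(x_k(\chi))\mid\pi_k(v-\hat v_k)>t\eta_k(\chi)\}.$$
The values are convex, and they are nonempty by (4.3). The mapping is lower semicontinuous, being the intersection of a lower semicontinuous mapping with one of open graph. Proposition 1 gives a continuous selection, which we take as $\Phi_k$.

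In both cases $\Phi_k$ is upper semicontinuous, with nonempty compact convex values in $\operatorname{co}V_k(x_k(\chi))$, and
$$\max_{v\in\Phi_k(\chi)}\pi_k(v-\hat v_k)>t\,\eta_k(\chi). \tag{4.4}$$

**Theorem 1.** Let $(\hat x,\hat u)$ be optimal and let Assumptions 1–3 hold. Then the process satisfies the maximum principle (3.3) with any convex laws $R_0,\dots,R_{K-1}$ that obey (3.6).

*Proof.* Suppose not, and carry out the preceding construction. Let $Z(\chi)$ consist of the vectors
$$z=\Big(t+\sum_{k=0}^{K-1}(a_k-\hat a_k),\ \ w_0-x_1(\chi),\ \dots,\ w_{K-1}-x_K(\chi)\Big)$$
with $v_k=(a_k,w_k)\in\Phi_k(\chi)$. Since $\hat w_k=\hat x_{k+1}$,
$$\chi z=\mu t+\sum_{k=0}^{K-1}\pi_k(v_k-\hat v_k)-\sum_{k=1}^K\lambda_k\big(x_k(\chi)-\hat x_k\big).$$
By (4.1), (4.2), (4.4) and $\mu\ge-1$, the maximum of this expression over $Z(\chi)$ is at least $t-o(t)$, uniformly in $\chi$.

For small $t$, Proposition 2 therefore gives $\chi\in S$ and points $(a_k,w_k)\in\operatorname{co}V_k(x_k(\chi))$ with
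$$w_k=x_{k+1}(\chi),\qquad \sum a_k\le\sum\hat a_k-t.$$
Assumption 1 supplies controls that realize this trajectory at cost at most $\sum a_k$. The trajectory satisfies the state constraints, so this contradicts optimality. □

Together with Proposition 4(b), the theorem gives the following single-valued form.

**Corollary 1.** In the setting of Theorem 1, let $\Psi_k:\Pi\to E^n$ be continuous and positively homogeneous. Suppose that, uniformly in $\pi$,
$$\mathcal H_k(\hat x_k+\xi,\pi)\ge\Psi_k(\pi)\xi-\|\pi\|\,o(\|\xi\|).$$
Then there are nontrivial multipliers satisfying
$$\lambda_k=\Psi_k(\mu,\lambda_{k+1})-\beta_k,\qquad\lambda_0=0,\qquad\lambda_K=-\beta_K,$$
and the maximum condition at every lower semicontinuous stage.

**Remark 1.** Theorem 3 of [1] is the case $\Psi_k(\pi)=\pi W_k$, where $W_k$ is the derivative of $F_k(x,\omega_k(x))$ at $\hat x_k$ and $\omega_k$ is a smooth selection through $\hat u_k$. If this composition is only Lipschitz, its generalized Jacobian gives a convex law. That law satisfies (3.6) by the mean value theorem [5, Proposition 2.6.5], so the discrete counterpart of [6] is included too.

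**Remark 2.** Convexity of the law cannot be omitted. For $n=1$, $U(x)=\{|x|\}$, $f=u$ and $h=0$, the law $R(\mu,\lambda)=\{-\lambda,\lambda\}$ satisfies (3.6) at the origin. Leave all states free and add a stage with cost $x_1$. The zero process is optimal. However, (3.3) requires both $\lambda_1=\mu\neq0$ and $0\in\{-\lambda_1,\lambda_1\}$.

## 5. LOWER BOUND FOR SEMIALGEBRAIC CONTROL PROBLEMS

Consider one stage $(f,h,U)$ and a point $(\hat x,\hat u)$ with $\hat u\in U(\hat x)$. We call the stage *semialgebraic* if the graph of $V$ is semialgebraic. This covers the explicitly given problems of [1] with polynomial data.

We call $\hat u$ *efficient* if $(a,\hat w)\in V(\hat x)$ implies $a\ge\hat a$. Only efficient controls can occur in an optimal process.

A *passive coordinate* is an additional state variable that the stage neither uses nor changes. A law extends to the enlarged stage by
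$$(\mu,\lambda,\nu)\mapsto R(\mu,\lambda)\times\{\nu\}.$$
This extension preserves (3.6). An uncontrolled smooth stage always carries its ordinary linear law.

**Theorem 2.** Let the stage be semialgebraic and $\hat u$ efficient. Let $R$ be any law, convex or not, that violates (3.6). Then there is a three-stage problem in $E^{n+1}$ with the following properties.

(a) The middle stage is the given one with a passive coordinate.

(b) The other stages are uncontrolled and have continuously differentiable data.

(c) The sets $A_k$ are closed and convex, and $C_k$ is the cone generated by $A_k-\hat x_k$.

(d) An optimal process passes through $(\hat x,\hat u)$ and does not satisfy (3.3) with $R$ at the middle stage.

*Proof.* By Proposition 4(a), there are $\pi=(\mu,\lambda)\neq0$, a vector $\xi$ and real numbers $c,c'$ with
$$\sigma(\pi,\xi)<c<c'<r(\pi,\xi). \tag{5.1}$$
By homogeneity we may take $\mu=-1$ or $\mu=0$.

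Apply Proposition 3 to the set of $(t,\xi',\pi')$ with $t>0$, $\pi'\in\Pi$ and $\mathcal H(\hat x+t\xi',\pi')\le ct$. We obtain curves $\xi(t)\to\xi$ and $(\mu(t),\lambda(t))\to\pi$. The curve $\gamma(t)=\hat x+t\xi(t)$ extends to a continuously differentiable curve on $E^1$, with $\gamma'(0)=\xi$. For small $t>0$,
$$|\mu(t)|\,(a-\hat a)\ge\lambda(t)y-ct\qquad\text{whenever }(a,\hat w+y)\in V(\gamma(t)). \tag{5.2}$$

For a large number $M$, define a convex cone $\Omega$ and a linear function $\ell$ of $(y,\tau)\in E^n\times E^1$ by
$$\begin{aligned}
&\Omega=\{\|y\|\le M\tau\}, &&\ell=c'\tau-\lambda y, &&\text{if }\mu=-1,\\
&\Omega=\{\|y\|\le M\tau,\ \lambda y\ge c'\tau\}, &&\ell=-M\tau, &&\text{if }\mu=0.
\end{aligned}$$
In the second case $\lambda\ne0$. Thus in both cases $\Omega$ contains a point $(y,1)$ once $M$ is large.

The state of our problem is $(x,\tau)$. Stage $0$ sends it to $(\gamma(\tau),\tau)$ at no cost. Stage $1$ is the given stage, with $\tau$ passive. Stage $2$ leaves the state unchanged and costs $\ell(x-\hat w,\tau)$. The state sets are
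$$A_0=\{0\}\times[0,t_M],\qquad A_1=A_3=E^{n+1},\qquad A_2=(\hat w,0)+\Omega,$$
where $t_M>0$ is small. The reference process has $\tau=0$ and control $\hat u$.

We first check that it is optimal. An admissible process with velocity $(a,\hat w+y)$ at stage $1$ has excess cost $a-\hat a+\ell(y,\tau)$. If $\tau=0$, then $y=0$, and the excess is nonnegative by efficiency. Let $\tau>0$. Since $\|y\|\le M\tau$, inequality (5.2) gives
$$\begin{aligned}
a-\hat a&\ge\lambda y-c\tau-o(\tau)&&\text{if }\mu=-1,\\
|\mu(\tau)|(a-\hat a)&\ge(c'-c)\tau-o(\tau)&&\text{if }\mu=0,
\end{aligned}$$
with remainders uniform in $y$. In the first case the excess is positive for small $\tau$, because $c'>c$. In the second case $\mu(\tau)\to0$ forces $a-\hat a>M\tau$ for small $\tau$, so the excess is again positive. We choose $t_M$ accordingly.

Now suppose that (3.3) holds for arbitrarily large $M$. Denote the multipliers by $\mu'$ and $(\lambda_k,\nu_k)$. The terminal condition gives $(\lambda_3,\nu_3)=0$. Stages $2$, $1$ and $0$ then give, respectively,
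$$\mu'\ell(y,1)-\lambda_2y-\nu_2\le0\quad\text{for }(y,1)\in\Omega,$$
$$\lambda_1\in R(\mu',\lambda_2),\quad\nu_1=\nu_2,$$
$$\lambda_1\xi+\nu_1\le0.$$
If $(\mu',\lambda_2)=0$, these relations force all multipliers to vanish. We may therefore normalize $\|(\mu',\lambda_2)\|=1$. Adding the two inequalities yields
$$\mu'\ell(y,1)-\lambda_2y+\lambda_1\xi\le0\qquad\text{for }(y,1)\in\Omega. \tag{5.3}$$
Along a sequence $M\to\infty$, the vectors $(\mu',\lambda_2,\lambda_1)$ converge to some $(\mu^*,\lambda^*,p)$. Here $p\in R(\mu^*,\lambda^*)$ and $(\mu^*,\lambda^*)\ne0$.

If $\mu=-1$, the limit of (5.3) is
$$\mu^*(c'-\lambda y)-\lambda^*y+p\xi\le0\qquad\text{for all }y.$$
Hence $\lambda^*=-\mu^*\lambda$ and $p\xi\le-\mu^*c'$.

If $\mu=0$, the first term in (5.3) is $M|\mu'|$. Fixing one $y$ shows that this term is bounded, so $\mu^*=0$. Dropping it and passing to the limit gives $p\xi\le\lambda^*y$ on the half-space $\lambda y\ge c'$. Hence $\lambda^*$ is a positive multiple of $\lambda$.

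In both cases $(\mu^*,\lambda^*)=\alpha\pi$ with $\alpha>0$, and $p\xi\le\alpha c'$. Since $p/\alpha\in R(\pi)$, we obtain $r(\pi,\xi)\le c'$, contrary to (5.1). Thus every sufficiently large $M$ gives the required problem. □

**Definition 4.** Consider all problems that contain the given stage, possibly with a passive coordinate, and whose state sets and other stages satisfy the assumptions of [1]. Let the other stages carry the linear laws of Remark 1. A law is *valid* if (3.3) holds for every optimal process through $(\hat x,\hat u)$ in every such problem.

Theorems 1 and 2 now give the characterization.

**Corollary 2.** Let a semialgebraic stage satisfy Assumptions 1 and 2, and let $\hat u$ be efficient. A convex law is valid if and only if it satisfies (3.6). Convex laws that are separately valid for several such stages can be used simultaneously.

The next theorem shows that single-valued valid laws form a much larger class than the linear ones.

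**Theorem 3.** Let $n\ge2$, and let $\Psi:E^n\to E^n$ be semialgebraic, Lipschitz and positively homogeneous. There is a continuous semialgebraic region $U$ with compact convex values and $U(0)=\{0\}$ with the following property. For the stage $f=u$, $h=0$ at the origin, $R(\mu,\lambda)=\{\Psi(\lambda)\}$ is the only valid law whose values contain at most one point.

*Proof.* Take closed spherical caps around the $n$ coordinate vectors. Choose them so small that the caps and their antipodes are disjoint, and that any choice of one point from each cap is a basis.

Map each cap semialgebraically onto the unit sphere, collapsing its boundary to one fixed point. Extend the map evenly, and send the rest of the sphere to that point. We obtain a continuous even map $e$ of the sphere that takes every value on some basis. Put $e(x)=e(x/\|x\|)$ for $x\ne0$.

Let $L>0$ be a Lipschitz constant of $\Psi$. For $x\neq0$ define
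$$U(x)=\{u\mid\langle e(x),u\rangle\le\langle\Psi(e(x)),x\rangle,\ \ \|u\|\le5L\|x\|\}.$$
Both inequalities hold strictly at $u=-2L\|x\|e(x)$. So $U$ is continuous away from the origin, and the norm bound gives continuity at the origin.

Let $x$ and $\lambda$ be unit vectors. Write $e=e(x)$, $b=\langle\Psi(e),x\rangle$ and $d=\|\lambda-e\|$, so that $|b|\le L$ and $d\le2$. If $d>0$, take
$$u=be+4L(\lambda-e)/d.$$
Then $\|u\|\le5L$ and $\langle e,u\rangle=b-2Ld$, so $u\in U(x)$. Moreover,
$$\langle\lambda,u\rangle=b(1-d^2/2)+2Ld\ge b+Ld\ge\langle\Psi(\lambda),x\rangle.$$
If $d=0$, the maximum of $\langle\lambda,u\rangle$ on $U(x)$ is exactly $b$. By homogeneity,
$$\mathcal H(x,(\mu,\lambda))\ge\langle\Psi(\lambda),x\rangle, \tag{5.4}$$
with equality when $\lambda$ is a nonnegative multiple of $e(x)$. So the stated law satisfies (3.6) and is valid.

Let $R'$ be another valid law whose values contain at most one point. Homogeneity gives $\sigma(\pi,\xi)\le\mathcal H(\xi,\pi)<\infty$. By Theorem 2, $R'(\pi)$ consists of a point $q$ with $q\xi\le\mathcal H(\xi,\pi)$ for all $\xi$. Equality in (5.4) holds on a basis and on its negative. Therefore $q=\Psi(\lambda)$. □

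## 6. EXAMPLES

**Example 1: a nonlinear adjoint equation.** Identify $E^2$ with the complex plane and consider the polynomial constraints
$$U(x)=\{u\mid |x|^2\langle x^2,u\rangle=\operatorname{Re}x^5,\ \ |u|^2\le16|x|^2\}.$$
For $x=\varrho e^{i\theta}$ this is the segment
$$u=\varrho e^{2i\theta}(\cos5\theta+is),\qquad s^2\le16-\cos^25\theta .$$
The gradients in $u$ of the active constraints are independent except at $(x,u)=(0,0)$.

Let $\Psi(\kappa)=\kappa^3/|\kappa|^2$, with $\Psi(0)=0$. For $\kappa=e^{i(2\theta+\psi)}$ we have
$$\max_{u\in U(x)}\langle\kappa,u\rangle\ge\varrho\big(\cos5\theta\cos\psi+\sqrt{15}\,|\sin\psi|\big),\qquad\langle\Psi(\kappa),x\rangle=\varrho\cos(5\theta+3\psi).$$
Furthermore,
$$\cos(5\theta+3\psi)-\cos5\theta\cos\psi=-2\cos5\theta\sin2\psi\sin\psi-\sin5\theta\sin3\psi\le\sqrt{13}\,|\sin\psi|.$$
Thus $\max_{U(x)}\langle\kappa,u\rangle\ge\langle\Psi(\kappa),x\rangle$ for all $\kappa$ and $x$, and Corollary 1 applies.

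For a fixed $\kappa\ne0$, the condition $\sin\psi=0$ defines two perpendicular lines of states. On these lines,
$$\langle\kappa,u\rangle=\langle\Psi(\kappa),x\rangle\qquad\text{for all }u\in U(x). \tag{6.1}$$
A selection with derivative $W$ at the origin would therefore give $\Psi(\kappa)=\kappa W$ for all $\kappa$. Hence no selection is differentiable there.

Take $K=1$, $f_0=u$ and $h_0=-\operatorname{Re}u$. Leave $x_0$ free and require $x_1$ to be real. For the zero process, Corollary 1 requires an imaginary $\lambda_1$ with $\Psi(\lambda_1-\mu)=0$. This forces $\mu=\lambda_1=0$, so the process is rejected. We compare this with two other tests, writing $\kappa=\lambda_1-\mu$.

The limiting Euler–Lagrange condition [9] asks for $\kappa\ne0$ with $\operatorname{Re}\kappa\ge0$ such that $(0,\kappa)$ is a limiting normal to the graph of $U$ at the origin. Near a point with $\varrho>0$, $\theta=\pi/2$ and $s=-5/2$, the graph is the smooth hypersurface
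$$\langle e^{2i\theta},u\rangle-\varrho\cos5\theta=0.$$
The derivatives of the left side in $\varrho$ and $\theta$ are $-\cos5\theta$ and $\varrho(2s+5\sin5\theta)$, and both vanish at that point. So $(0,1)$ is normal there. Letting $\varrho\to0$ shows that the zero process passes this test.

The test of a Lipschitz selection $\omega$ asks for $\kappa\ne0$ with $\operatorname{Re}\kappa\ge0$ and $0\in\kappa\,\partial\omega(0)$. By (6.1), the function
$$\varphi(x)=\langle\kappa,\omega(x)\rangle-\langle\Psi(\kappa),x\rangle$$
vanishes on two crossing lines. If $0\notin\partial\varphi(0)$, then near the origin $\varphi$ would be strictly monotone along an open set of directions. This is impossible on a short segment meeting both lines at distinct points. Hence $\Psi(\kappa)\in\kappa\,\partial\omega(0)$ for every $\kappa$.

Suppose that none of the convex sets $\kappa\,\partial\omega(0)$, $|\kappa|=1$, contains zero. For $W\in\partial\omega(0)$, the maps $\Psi$ and $\kappa\mapsto\kappa W$ would then be homotopic on the unit circle without vanishing. Their winding numbers are $3$ and $\pm1$, a contradiction. Changing the sign of $\kappa$ if necessary, we conclude that the zero process passes the test of every Lipschitz selection.

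**Example 2: general conical approximations do not suffice.** Let $n=3$ and $K=1$, with no control. Write $\operatorname{sat}s=\max(-1,\min(s,1))$, and put
$$\Gamma(\tau,z)=-2\tau^2\operatorname{sat}(z/\tau^8)\quad(\tau>0),\qquad\Gamma(0,z)=0.$$
With $\varrho=(y_1^2+y_2^2)^{1/2}$, define
$$f_0(\tau,y,z)=(y,\ \tau^4-y^2,\ z),\qquad h_0=-\tau,$$
$$A_0=\{(\tau,y,z)\mid0\le\tau\le\tfrac12,\ y=\Gamma(\tau,z)\},$$
$$A_1=\{(y_1,y_2,z)\mid y_2\ge0,\ |z|=\varrho^2\}\ \cup\ \{(y_1,y_2,z)\mid y_2\le0,\ z=y_1\varrho\}.$$

Since $\Gamma$ is continuous and $|\Gamma|\le2\tau^2$, the cone $C_0=\{\tau\ge0,\ y=0\}$ is a conical approximation to $A_0$ at the origin.

The plane $C_1=\{z=0\}$ is a conical approximation to $A_1$. Indeed, independent vectors in $C_1$ generate a ray or a sector of less than a half-turn. There the polar angle has a continuous branch $\phi$ with values in $[0,3\pi]$. Lift the sector to the height $-\varrho^2$, $\varrho^2\cos\phi$ or $\varrho^2$, according as $\phi$ lies in $[0,\pi]$, $[\pi,2\pi]$ or $[2\pi,3\pi]$. This gives the map required by Definition 1.

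No admissible process has $\tau>0$. Its endpoint would satisfy
$$\varrho^2=\tau^8+(1-2\tau^4)y^2+y^4\ge\tau^8.$$
In the first part of $A_1$ this gives $|z|\ge\tau^8$. Then $|y|=2\tau^2$ and $y_2=-3\tau^4<0$, a contradiction. In the second part, $y_2\le0$ gives $y\ne0$ and therefore $yz>0$. But $yz\le0$ on $A_0$. The zero process is thus optimal.

Its multipliers would satisfy $\lambda_1=(0,0,c)$ and $\beta_0=(-\mu,0,c)\in DC[C_0]$. Together with $\mu\le0$, this forces $\mu=c=0$. So Theorem 3 of [1] becomes false if the words "of the first kind" are removed from its assumptions, even for polynomial dynamics and closed semialgebraic state sets.

**Remark 3.** Dimension three is the least possible in Example 2. A conical approximation $C$ of dimension at most one satisfies Assumption 3, because the maps on its rays agree at the origin.

If $C$ has full dimension, each unit vector $\xi\in\operatorname{int}C$ is interior to a simplicial subcone. By Brouwer's theorem there is $\delta>0$ such that $A$ contains the ball of radius $\delta t$ about $\hat x+t\xi$ for all small $t$. By compactness, $\operatorname{int}C\cup\{0\}$ is then an approximation of the first kind, and it has the same dual cone as $C$. These two cases exhaust $n\le2$, so Theorem 1 applies.

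## 7. CONCLUSIONS

For a semialgebraic stage with directionally convex, semicontinuous velocity sets and an efficient reference control, inequality (3.6) describes exactly the convex adjoint laws that yield a maximum principle. Differentiable selections of the sets $G(x)$ account for the linear laws. Nonlinear single-valued laws also occur, and a stage may have no other single-valued law. For the state constraints, the general conical approximations of [1, 2] suffice in dimensions one and two and fail in dimension three.

The lower bound also holds for laws with nonconvex values, but it does not characterize them. Laws with $R(0)\ne\{0\}$, and the converse for stages that are not semialgebraic, have not been treated.

## REFERENCES

[1] J. Doležal: Necessary optimality conditions for discrete systems with state-dependent control region. Kybernetika *11* (1975), 423–450.

[2] M. D. Canon, C. D. Cullum, E. Polak: Theory of Optimal Control and Mathematical Programming. McGraw-Hill, New York 1970.

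[3] V. G. Boltyanskii: Optimal Control of Discrete Systems (in Russian). Nauka, Moscow 1973.

[4] V. I. Blagodatskikh: The maximum principle for differential inclusions. Trudy Mat. Inst. Steklov. *166* (1984), 23–43.

[5] F. H. Clarke: Optimization and Nonsmooth Analysis. Wiley, New York 1983.

[6] B. Kaśkosz, S. Łojasiewicz Jr.: A maximum principle for generalized control systems. Nonlinear Anal. *9* (1985), 109–130.

[7] B. N. Pshenichnyi: Convex Analysis and Extremal Problems (in Russian). Nauka, Moscow 1980.

[8] H. Frankowska: The maximum principle for an optimal solution to a differential inclusion with end points constraints. SIAM J. Control Optim. *25* (1987), 145–157.

[9] B. S. Mordukhovich: Variational Analysis and Generalized Differentiation I, II. Springer, Berlin 2006.

[10] S. M. Aseev, M. I. Krastanov, V. M. Veliov: Optimality conditions for discrete-time optimal control on infinite horizon. ORCOS Research Report 2016-09, TU Wien 2016.

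[11] E. V. Tamminen: Strong Lagrange duality and the maximum principle for nonlinear discrete time optimal control problems. ESAIM Control Optim. Calc. Var. *25* (2019), article 20.

[12] H. Halkin: Implicit functions and optimization problems without continuous differentiability of the data. SIAM J. Control *12* (1974), 229–236.

[13] A. D. Ioffe: A Lagrange multiplier rule with small convex-valued subdifferentials for nonsmooth problems of mathematical programming involving equality and nonfunctional constraints. Math. Programming *58* (1993), 137–145.

[14] A. Bressan: On the intersection of a Clarke cone with a Boltyanskii cone. SIAM J. Control Optim. *45* (2007), 2054–2064.

[15] H. J. Sussmann: On the validity of the transversality condition for different concepts of tangent cone to a set. Proc. 45th IEEE Conference on Decision and Control, 2006.

[16] E. Michael: Continuous selections I. Ann. of Math. *63* (1956), 361–382.

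[17] G. Debreu: Market equilibrium. Proc. Nat. Acad. Sci. USA *42* (1956), 876–878.

[18] J. Bochnak, M. Coste, M.-F. Roy: Real Algebraic Geometry. Springer, Berlin 1998.
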